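# Learning Mixtures of Bounded-Width Ising Models in Polynomial Time via Multicalibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ising models of bounded width can be learned in polynomial time, as can mixtures of a fixed number of product distributions. We prove the common generalization. For fixed $k$ and $\lambda$, any mixture of $k$ Ising models of width $\lambda$ on $p$ variables can be properly learned to total variation error $\varepsilon$ in time polynomial in $p/\varepsilon$. The graphs are unknown and arbitrary, the components may be at low temperature, and no separation or minimum weight is assumed. The method rests on showing that a predictor of a small block of variables, once multicalibrated against constant-degree polynomials in the other variables, constrains the local fields of the components to inverse-polynomial accuracy.

## 1 Introduction

An Ising model describes $p$ binary variables through pairwise interactions along the edges of a graph. For a symmetric matrix $\theta$, it is the distribution
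$$\mu_\theta(x)\propto \exp H_\theta(x),\qquad H_\theta(x)=\sum\nolimits_{j\le l}\theta_{jl}x_jx_l,\qquad x\in\{0,1\}^p .$$
The log-odds of $x_j$ given the other variables is the *local field* $h_j(x)=\theta_{jj}+\sum_{l\ne j}\theta_{jl}x_l$. Each row of $\theta$ can therefore be estimated by a logistic regression. This takes polynomial time whenever the *width* $\max_j\sum_l|\theta_{jl}|$ is bounded, regardless of the degrees or of correlation decay. (The $\pm1$ coding changes the width only by a constant factor.)

Data often come from several subpopulations, each with its own graph. If the subpopulation is not recorded, the samples follow a mixture
$$\mu=\sum\nolimits_{a=1}^k\pi_a\mu_a,\qquad \mu_a=\mu_{\theta^a}. \tag{1}$$
The regression of $x_j$ on the other variables is now an average of $k$ logistic functions, with weights that depend on the whole sample point. Fitting it is a non-convex problem, and the rows may be dense, so neighborhoods cannot be enumerated. At low temperature, linear statistics need not concentrate, and even sampling from a given model can be intractable (Sly and Sun, 2012).

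This paper asks whether (1) can nevertheless be learned in polynomial time for fixed $k$ and width. To our knowledge, the question was open even for $k=2$.

### 1.1 Related Work

**Single Ising models.** Bresler (2015) and Vuffray et al. (2016) learn bounded-degree models without correlation decay. Klivans and Meka (2017) and Wu et al. (2019) need only bounded width. Koehler et al. (2024) learn approximately low-rank models by decomposing them into rapidly mixing pieces.

**Mixtures.** Mixtures of a fixed number of product distributions are learnable in polynomial time without separation (Feldman et al., 2008; Chen and Moitra, 2019). The same holds for Gaussians (Moitra and Valiant, 2010; Belkin and Sinha, 2010). For discrete graphical models, Meilă and Jordan (2000) fit tree mixtures by EM, and Dikmen (2015) fits Ising mixtures by pseudolikelihood.

Anandkumar et al. (2012) give a provable method for mixtures of Markov random fields. It needs sparse separators, rank conditions, and a variable that is independent of the others within each component. Gordon et al. (2023) identify non-degenerate mixtures on a known directed graph of bounded degree. Mixtures of exponential families are also the subject of recent work by Sood and Shah (2026).

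*Table 1: Representative polynomial-time results for discrete variables.*

| Work | Setup | Guarantee |
|---|---|---|
| Klivans and Meka (2017) | one model, bounded width | parameters |
| Feldman et al. (2008) | $k$ components, no edges | total variation |
| Anandkumar et al. (2012) | sparse separators, rank conditions | union graph, tree approximations |
| Gordon et al. (2023) | known sparse graph, non-degeneracy | parameters |
| **This work** | $k$ components, bounded width | total variation, proper |

**Techniques.** Multicalibration is due to Hébert-Johnson et al. (2018). Gopalan et al. (2022) connect it to loss minimization, and Gollakota et al. (2023) use that connection for single-index models. We read linear forms off a vanishing polynomial, as in generalized PCA (Vidal et al., 2005). Our operators for removing one component are a form of interaction screening (Vuffray et al., 2016), applied in sequence like the differential operators of Liu and Moitra (2021). Guessing a few parameters and solving for the rest follows Feldman et al. (2008), and obtaining rates from real algebraic geometry follows Belkin and Sinha (2010).

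### 1.2 Our Contributions

- We give a proper polynomial-time learner for mixtures of bounded-width Ising models, with no further assumptions (Theorem 1). It recovers every component when any two differ on a sufficiently large constant number of disjoint edges (Corollary 1).
- We show that nodewise regression risk controls total variation for these mixtures, after one update of the weights (Theorem 2). Candidates can thus be compared without sampling from them.
- We show that tests of *constant* degree give inverse-polynomial accuracy (Lemma 4), although uniform approximation of the exponential to that accuracy requires growing degree.

## 2 Multicalibration-based Mixture Estimation

Fix a block $S$ of constantly many nodes and treat $z=x_{-S}$ as a covariate. Given $z$ and the component, $x_S$ follows a small Ising model whose fields are affine in $z$. The method first learns these affine functions without modeling how the component depends on $z$.

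For a positive distribution $\nu$, define the node regressions and the nodewise risk
$$f_j^\nu(x)=\nu(x_j=1\mid x_{-j}),\qquad \mathcal R(\nu)=\sum\nolimits_j\mathbb E_\mu\big(x_j-f_j^\nu(x)\big)^2 .$$
Neither requires the normalizing constant of $\nu$. The pipeline is given in Exhibit 1.

> **Exhibit 1: Learning Pipeline**
>
> **Input:** i.i.d. samples from $\mu$.
>
> 1. `[calibration]` For each block $S$, fit a predictor of $x_S$ that is multicalibrated against constant-degree monomials in $z$.
> 2. `[rows]` Convert its values into a polynomial identity, and extract a linear combination of the unknown rows. Repeat Steps 1–2 a constant number of times to obtain candidate rows.
> 3. `[components]` From a few candidate rows, build signed sample weights that isolate a component. Run weighted nodewise regressions.
> 4. `[selection]` Among mixtures of the candidate components, minimize the estimated nodewise risk.
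>
> **Output:** the selected components, each weighted by its average posterior probability on the data.

*Remark 1.* The output consists of parameter matrices and mixing weights. No step computes a partition function or samples from a model.

## 3 Theoretical Results

### 3.1 Preliminaries and A Road Map

**Definitions.** Throughout, $p\ge2$, and $C,c$ are positive constants that depend only on $k$ and $\lambda$ and may change from line to line. For matrices, $\|\cdot\|_1$ is the entrywise norm. Running time counts arithmetic operations. Every algorithm below succeeds with probability $1-\delta$, at the cost of a factor $\log(2/\delta)$ that we suppress.

**Assumption 1.** The samples are i.i.d. from (1), and every $\theta^a$ has width at most $\lambda$.

The proof has two algorithmic stages, followed by a selection step.

**Proposition 1 (Rows).** *For $Q\ge p$, one can compute in time $Q^C$ a list of vectors with the following property. For every $a$ with $\pi_a\ge1/Q$, all but $C$ rows of $\theta^a$ are within $\ell_1$ distance $1/Q$ of a listed vector.*

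**Proposition 2 (Components).** *For $Q\ge p$, one can compute in time $Q^C$ a list of symmetric matrices of width at most $\lambda$ with the following property. For every $a$ with $\pi_a\ge1/Q$, some listed $\widehat\theta$ has $\|\widehat\theta-\theta^a\|_1\le1/Q$.*

Proposition 1 is the main step. We compare two samples that receive the same prediction, using a polynomial test that separates their local fields. The test replaces the exponential by a constant-degree polynomial, and it is built so that the resulting error is dominated by the signal at every scale.

### 3.2 Main Results

**Theorem 1.** *Fix $k$ and $\lambda$. Under Assumption 1, for any $\varepsilon\in(0,1)$, there is an algorithm using $(p/\varepsilon)^C$ samples and time that outputs a mixture $\widehat\mu$ of at most $k$ Ising models of width at most $\lambda$ with $\|\widehat\mu-\mu\|_1\le\varepsilon$.*

The selection step relies on the following bound.

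**Theorem 2.** *Let $\nu=\sum_bv_b\nu_b$ be a mixture of at most $k$ Ising models of width at most $\lambda$, and put $\widehat v_b=\mathbb E_\mu[v_b\nu_b/\nu]$. Under Assumption 1,*
$$\Big\|\mu-\sum\nolimits_b\widehat v_b\nu_b\Big\|_1\le p^C\big(\mathcal R(\nu)-\mathcal R(\mu)\big)^c .$$

*Remark 2.* The update of the weights cannot be dropped. When the components have nearly disjoint supports, the node regressions hardly depend on the weights.

**Extension to parameter recovery.** Components are not identifiable in general. For example, a mixture of two product distributions that differ at one node is itself a product. A mild condition restores identifiability.

**Corollary 1.** *There is a constant $R_0$ with the following property. Suppose Assumption 1 holds, all $\pi_a\ge\varepsilon$, and any two components have $R_0$ disjoint edges on which their couplings differ by at least $\varepsilon$. Then all weights and parameters can be estimated to within $\varepsilon$, up to relabeling, in time $(p/\varepsilon)^C$.*

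Thresholding then recovers every graph, provided its nonzero couplings exceed $2\varepsilon$ in magnitude.

## 4 Discussion

Bounded width suffices for learning any fixed number of Ising models from unlabeled data in polynomial time. The algorithm is not practical: the exponent $C$ is very large, and some constants come from compactness arguments. Growth of the exponent with $k$ is expected already for product distributions (Feldman et al., 2008). We leave open its correct order, and whether it can be made independent of $\lambda$.

## A Technical Appendix

### A.1 Conventions and A Useful Lemma

For a family $(t_j)$, write $t^U=\prod_{j\in U}t_j$.

The algorithms use the data only through polynomially many expectations of polynomially bounded functions, each needed to inverse-polynomial accuracy. By Hoeffding's inequality, these can be estimated from fresh samples. To *guess* an object is to try all of polynomially many possibilities. A branch is stopped if it exceeds the time bound of the correct one.

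Conditioning an Ising model on some coordinates does not increase its width. Under any mixture of width-$\lambda$ models, changing one coordinate changes the probability of a point by a factor of at most $e^\lambda$.

**Lemma 1.** *Let $g$ be a multilinear polynomial of constant degree. Under any Ising model of width at most $\lambda$, the coefficients of $g$ and $\max_x|g(x)|$ are at most $p^C\,\mathbb E|g|$.*

*Proof.* The mixed difference $\Delta_Ug(x)=\sum_{U'\supseteq U}g_{U'}x^{U'\setminus U}$ is a signed sum of values of $g$ at points that differ from $x$ only in $U$. Hence $\mathbb E|\Delta_Ug|\le C\,\mathbb E|g|$. Now bound $g_U$ by downward induction on $|U|$. ∎

### A.2 An Algebraic Independence Lemma

Fix integers $K,r\ge1$, a finite set $A$, and at most $K$ labels $a$. Collect real parameters $t_j$, $u_j^a$ and $w^a_{jl}=w^a_{lj}$, for distinct $j,l\in A$, in a vector $\vartheta$. We work in the algebra
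$$\mathcal A=\mathbb R[\xi_j:j\in A]/(\xi_j^2-t_j\xi_j),$$
with the square-free monomials as basis. If all $t_j\ne0$, the substitution $\xi_j=t_jx_j$ identifies $\mathcal A$ with the functions on $\{0,1\}^A$. Put
$$g_a=\prod\nolimits_j(1+u_j^a\xi_j)\prod\nolimits_{j<l}(1+w^a_{jl}\xi_j\xi_l).$$
A *feature* is a node $j$ or a pair $\{j,l\}$. Its value at label $a$ is $u_j^a$ or $w^a_{jl}$, respectively.

For a set $B$ of labels, consider the row vectors, polynomial in $\vartheta$, that identically annihilate $\xi^Ug_a$ for all $a\in B$ and $|U|<r$. By Hilbert's basis theorem, they form a finitely generated module. Let the rows of $M_B(\vartheta)$ generate it.

**Lemma 2.** *There is $N=N(K,r)$ with the following property. Split the labels into nonempty sets $B,B'$. Suppose that all $1+t_ju_j^a>0$, and that every $a\in B$ and $b\in B'$ have different values on $N$ disjoint features. Assume that either*

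1. *all $t_jw^a_{jl}=0$, or*
2. *all $t_j=1$, all $1+w^a_{jl}>0$, and those features are pairs.*

*Then $\ker M_B(\vartheta)\cap\ker M_{B'}(\vartheta)=\{0\}$.*

*Proof.* Write $\vartheta_0$ for the given parameter value and treat $\vartheta$ as formal. In this proof, "bounded" means bounded in terms of $K$ and $r$. Write $F=\mathrm{ev}_jF+\xi_j\partial_jF$, where $\mathrm{ev}_jF$ and $\partial_jF$ do not involve $\xi_j$.

*Step 1: screening operators.* Let $Z_j^b=\prod_{l\ne j}(1+t_jw^b_{jl}\xi_l)$. A *shift* of $g_a$ is its product with some of the $Z_j^b$, where variables that have been removed are set to zero. If $g$ is a shift of $g_a$, the span of $\{\xi^Ug:|U|<r'\}$ over rational functions of $\vartheta$ is a *packet* of type $a$ and order $r'$.

For such a $g$ and a remaining node $j$, collecting the factors that contain $\xi_j$ gives $g=(1+\ell_j\xi_j)\,\mathrm{ev}_jg$. Here $\ell_j$ is polynomial in $\vartheta$, and $1+t_j\ell_j$ is a scalar multiple of $Z_j^a$. The operator $T_j=\partial_j-\ell_j\mathrm{ev}_j$ removes the variable $\xi_j$, kills $g$, and satisfies
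$$t_jT_jF=F|_{\xi_j=t_j}-(1+t_j\ell_j)\,\mathrm{ev}_jF .$$
This formula shows that $T_j$ maps

- the packet of $g$ into a packet of type $a$ whose order is lower by one;
- any other packet of type $a$ into one packet of the same type and order;
- a packet of another type into a sum of two packets of that type and order.

Treating the types one at a time, a bounded number of such steps reduces any bounded family of packets to zero, whichever nodes are used.

*Step 2: reduction to one term.* Say that $F$ *adheres* to a family of packets if every polynomial row vector annihilating the family annihilates $F$ at $\vartheta_0$. Then $T_jF$ adheres to the image family, as is seen by composing annihilators with $T_j$. Only $0$ adheres to the zero family.

If $T_jF=0$ for all remaining $j$, then $F$ is a multiple of $g$, since these equations determine all coefficients of $F$ from the constant one. Otherwise we can choose $j$ with $T_jF\neq0$ and continue. Hence a bounded sequence of operators takes any nonzero adherent $F$ to a nonzero multiple of a shift of some $g_a$, where $a$ is a type in the family.

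Suppose $F\ne0$ lies in both kernels. Reducing along the packets of $B$ gives a shift of some $g_a$ with $a\in B$. This element adheres to a bounded family of packets with types in $B'$. Reducing again gives a nonzero multiple of a shift of some $g_b$ with $b\in B'$.

*Step 3: the ratio $E=g_b/g_a$.* We work at $\vartheta_0$, on the remaining variables. The element $E$ has the same product form as $g_a$. Its parameters $u'_j,w'_{jl}$ are nonzero exactly on the features where $a$ and $b$ differ.

In case 2, shifts multiply by products of one-variable units. So Steps 1 and 2 show that $E$ is a sum of boundedly many products of one-variable factors.

In case 1, all $Z_j^b$ equal $1$, and the function $\ell_j^a=u_j^a+\sum_lw^a_{jl}\xi_l$ attached to $g_a$ is affine. The same holds for every label. For any $P\in\mathcal A$,
$$T_j(Pg_a)=\big[(1+t_ju^a_j)\partial_jP+(\ell^a_j-\ell_j)\,\mathrm{ev}_jP\big]\,\mathrm{ev}_jg_a .$$
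So $E$ is a sum of boundedly many products of boundedly many affine forms. In particular, it has bounded degree.

In both cases, the coefficient matrix of $E$ across any bipartition of the variables has rank at most some bounded $n$.

*Step 4: the pairs with $w'\ne0$ contain no large matching.* Take such a matching of size $m$ with sides $X,Y$, and set all other variables to zero. On $X\cup Y$ we have $t=0$ in case 1 and $t=1$ in case 2. Factors within one side are units and do not affect the rank. After dividing them out, the row space is spanned by the products $\phi^T$, $T\subseteq X$, where
$$\phi_j=\sum\nolimits_{l\in Y}w'_{jl}\xi_l\ \text{ in case 1},\qquad \phi_j=\prod\nolimits_{l\in Y}(1+w'_{jl})^{x_l}\ \text{ in case 2}.$$
Grow $I\subseteq X$ one node at a time, as long as this enlarges $V=\mathrm{span}\{\phi^T:T\subseteq I\}$. At the end, $|I|<n$ and $\phi_jV\subseteq V$ for all $j\notin I$. So $V$ contains the algebra generated by these $\phi_j$, which together involve at least $m-n$ variables.

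In case 1, a generic linear combination of them has a nonzero $(m-n)$-th power. In case 2, a generic linear combination of their logarithms takes more than $m-n$ values. Either way $n\ge\dim V>m-n$, so $m<2n$.

For large $N$, this contradicts case 2. In case 1, set the variables of a maximal matching to zero. Then $E=\prod_j(1+u'_j\xi_j)$, and the number of nonzero $u'_j$ is at least $N$ minus a bounded quantity. This contradicts the degree bound. ∎

We will use the matrices
$$\Gamma_B=M_B^\top M_B+M_{B'}^\top M_{B'},\qquad \Pi_B=\mathrm{adj}(\Gamma_B)\,M_{B'}^\top M_{B'} .$$
Both are polynomial in $\vartheta$, and $\det\Gamma_B>0$ whenever Lemma 2 applies. For every $\vartheta$ and $|U|<r$,
$$\Pi_B\,\xi^Ug_a=\mathbf 1\{a\in B\}\,(\det\Gamma_B)\,\xi^Ug_a. \tag{2}$$

### A.3 A Polynomial Test That Tolerates an Inexact Exponential

Consider at most $K$ labels $a$, each with a sign $\sigma_a$ and a function
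$$F_a(x)=\exp\Big(\sum\nolimits_jh^a_jx_j+\sum\nolimits_{j<l}J^a_{jl}x_jx_l\Big),\qquad x\in\{0,1\}^S .$$
Assume that the local fields $h_j^a(x)=h_j^a+\sum_{l\ne j}J^a_{jl}x_l$ lie in $[-\lambda-1,\lambda+1]$. Let $\varphi$ be a function with $\varphi/\exp$ and $\varphi'/\exp$ in $[1/2,2]$ on this interval. Define the signal and the error at node $j$ by
$$\delta_{a,j}=\prod_{b:\,\sigma_b\ne\sigma_a}\ \prod_x\big(h^a_j(x)-h^b_j(x)\big),\qquad e_{a,j}=\max_x\big|(\varphi-\exp)(h_j^a(x))\big| .$$

A *$\varphi$-polynomial* is a polynomial in the $h^a_j$ and the $\varphi(h^a_j(x))$ whose degree and coefficients are bounded by constants. Its coefficients may depend on $J$ and the signs, but not on $h$ or $\varphi$. A *weight* is a sum of constantly many squares of $\varphi$-polynomials. Constants in this subsection depend on $K$ and $\lambda$.

**Lemma 3.** *There are constants $s,m$ and $\kappa\le1/s$ with the following property. Suppose that $|S|=s$, that all $|J^a_{jl}|\le\kappa$, and that $J^a_{jl}\ne J^b_{jl}$ whenever $a\ne b$. Then there are a row vector $G$ of $\varphi$-polynomials and weights $W_{a,U}$ such that, for all admissible $h,\varphi$ and all $a$,*
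$$\sigma_a\,GF_a\ \ge\ c\,(\delta_a^S)^{2m}+\sum_{\emptyset\ne U\subseteq S}W_{a,U}\Big[c\,(\delta_a^U)^{2m}-C\,e_a^U\Big]. \tag{3}$$

Inequality (3) survives, with other constants, if $m$ is increased or if $F_a$ is multiplied by a number between two positive constants.

*Proof.* If all signs equal $\sigma$, take $GF=\sigma F(0)$. This covers $K=1$. Otherwise use induction on $K$. Let $s',m',\kappa'$ be the constants for $K-1$, and put $r=s'$ and $s=\max\{2r,\,32\cdot2^KN(K,r)\}$.

Step 3 fixes thresholds $1=\tau_0>\tau_1>\dots>\tau_{s+1}>0$, each in terms of the previous one. We then take $\kappa=\min\{\kappa',1/s,\tau_{s+1}^2/3\}$.

*Step 1: scales for the couplings.* Let $\kappa_{jl}=\max_{a,b}|J^a_{jl}-J^b_{jl}|>0$. Choose $\beta\in(0,1]^S$ to minimize $\prod_j\beta_j$ subject to $\beta_j\beta_l\ge\kappa_{jl}$. Call a pair *tight* if equality holds.

Some interval $[\tau_{i+1},\tau_i)$ contains no $\beta_j$. Let $H=\{j:\beta_j\ge\tau_i\}$ and $A=S\setminus H$. No pair inside $H$ is tight. Hence $|H|\le|A|$, since otherwise we could lower $\beta$ on $H$ and raise it on $A$ by the same small factor.

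We claim that $A$ contains $s/16$ disjoint features, each of which is a tight pair or a node with a tight partner in $H$. Let $A_0$ be the set of nodes in $A$ without such a partner. The claim is clear if $|A_0|<s/4$. Otherwise let $Y$ be the vertex set of a maximal matching of tight pairs in $A$. All tight partners of nodes in $A_0\setminus Y$ lie in $Y$. The same exchange argument gives $|A_0\setminus Y|\le|Y|$, so $|Y|\ge s/8$.

*Step 2: normalized coordinates.* For $j\in A$, let $t_j$ be either square root of
$$t_j^2=\beta_j^2+\sum\nolimits_{a,b}(h_j^a-h_j^b)^2 .$$
Fix a reference label $1$. For a slice $\chi\in\{0,1\}^H$, put
$$q_j^a=\varphi\big(h_j^a(\chi,0)\big),\qquad u_j^a=\frac{q^a_j/q^1_j-1}{t_j},\qquad w^a_{jl}=\frac{\exp(J^a_{jl}-J^1_{jl})-1}{t_jt_l}.$$
Since $\kappa_{jl}\le\beta_j\beta_l\le\beta_j$, all of $t,u,w$ are bounded by $C$. Moreover $1+t_ju^a_j\ge c$ and $|t_jw^a_{jl}|\le C\tau_{i+1}$. These constants do not depend on the thresholds.

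Let $\Xi$ divide a function on $\{0,1\}^A$ by $\prod_j(q_j^1)^{x_j}\exp(\sum_{j<l} J^1_{jl}x_jx_l)$ and then substitute $x_j=\xi_j/t_j$. Its inverse is bounded, and
$$\Xi F_a(\chi,\cdot)=F_a(\chi,0)\;g_a\prod\nolimits_{j\in A}(1+\epsilon_j\xi_j/t_j),\qquad|\epsilon_j|\le Ce_{a,j}.$$
Expanding the product and using (2) gives
$$\Xi^{-1}\Pi_B\,\Xi F_a(\chi,\cdot)=\mathbf 1\{a\in B\}(\det\Gamma_B)F_a(\chi,\cdot)+O\Big(\sum_{U\subseteq A,\,|U|\ge r}\frac{e_a^U}{|t^U|}\Big). \tag{4}$$

*Step 3: some split is well conditioned.* The *spread* of a feature is the range of its values over the labels. Call $j$ *wide* if $\max_{a,b}|h^a_j-h^b_j|\ge2s\beta_j$. There are three cases.

- A wide node has spread at least $c$ in every slice.
- A node that is not wide has $|t_j|\le C\beta_j$. So a tight pair of such nodes has spread at least $c$.
- If $j$ is not wide and has a tight partner $l\in H$, then $\kappa_{jl}\ge\tau_i\beta_j$. Flipping $\chi_l$ shows that $j$ has spread at least $c\tau_i$ in at least half of the slices.

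By Step 1, some slice therefore has $s/32$ disjoint features of spread at least $c\tau_i$.

Consider the compact set of all $\vartheta$ that obey the bounds on $t,u,w$ and $1+t_ju_j^a$ from Step 2 and have that many such features. Each of these features splits the labels into those that share the value of label $1$ and the rest. Some split arises from $N(K,r)$ features. So Lemma 2 gives $\max_B\det\Gamma_B>0$ at every point of the set where all $t_jw^a_{jl}=0$.

By compactness, the maximum is bounded below once $|t_jw^a_{jl}|\le C\tau_{i+1}$ with $\tau_{i+1}$ small enough. This fixes $\tau_{i+1}$. Since $\Gamma_B=\Gamma_{B'}$, for every $a$ there are a slice $\chi$ and a proper subset $B\ni a$ with $\det\Gamma_B\ge c$.

*Step 4: the test.* Let $B$ be a nonempty proper subset of the labels, and let $S'\subseteq A$ have size $r$. Let $G_{\chi,B,S'}$ be the test given by induction for the labels in $B$, on the subcube where $x_H=\chi$ and $x_{A\setminus S'}=0$. For a large constant $n$, put $\omega=\prod_{j\in A}(t_jq_j^1)^{2n}$ and
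$$GF=\sum_{\chi,B,S'}\omega\,(\det\Gamma_B)\;G_{\chi,B,S'}\,\Xi^{-1}\Pi_B\,\Xi F(\chi,\cdot),$$
averaged over the signs of the $t_j$. The factor $\omega$ clears all denominators, and averaging removes odd powers of the $t_j$. So $G$ consists of $\varphi$-polynomials.

The sign average of $\omega(\det\Gamma_B)^2$ is a weight. Indeed, this quantity has the form $(\sum_Tt^TP_T)^2$ with $\varphi$-polynomials $P_T$. Its average is $\sum_T(t^T)^2P_T^2$, and each $t_j^2$ is a sum of squares.

Now apply (4) and the induction hypothesis. In a subproblem, the errors are at most $e_{a,j}$ and the signals are at least $c|\delta_{a,j}|$ in magnitude. So the bracketed terms from the subproblems have the form required in (3). By Step 3, the remaining terms total at least
$$c\,(t^A)^{2n}\sum_{S'}(\delta_a^{S'})^{2m'}-C\,(t^A)^{2n}\sum_{|U|\ge r}\frac{e_a^U}{|t^U|}.$$

Both signs occur, so $|t_j|\ge c|\delta_{a,j}|$. For each $U$ in the second sum, choose $S'\subseteq U$ and assign to $U$ a constant share of that term in the first sum. With the weight $W=(t^A)^{2n}/(t^U)^2$, the two together are at least
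$$W\big[c(\delta_a^U)^{2m'+2}-Ce_a^U\big].$$
A remaining share of the first sum is at least $c(\delta_a^S)^{2m'+2n}$. This proves (3) with $m=m'+n$. ∎

### A.4 Calibration Constrains the Local Fields

Take $s,m,\kappa$ from Lemma 3 with $K=2k$. Fix a set $S$ of size $s$ and couplings $J^1,\dots,J^k$ on $S$ of magnitude less than $\kappa$.

A *local model* is a distribution $\rho$ of pairs $(a,h)\in[k]\times[-\lambda,\lambda]^{k\times S}$. Let $P_a(h)$ be $F_a$ normalized to a probability vector. We call $\rho$ *$(v,\eta)$-calibrated* if
$$\big\|\mathbb E_\rho\big[(P_a(h)-v)\,g(h)\big]\big\|_\infty\le\eta$$
for every monomial $g$ of degree at most $D$. Put
$$\delta(a',h';h)=\prod_{j\in S}\prod_{b\le k}\prod_x\big(h'^{\,a'}_j(x)-h^b_j(x)\big).$$

**Lemma 4.** *There is a constant $D$ such that, for $\eta\in(0,1)$, any two $(v,\eta)$-calibrated local models satisfy $\mathbb E_{\rho\otimes\rho'}\,\delta(a',h';h)^{2m}\le C\eta$.*

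*Proof.* Apply Lemma 3 to the $k$ rows of $h'$ with sign $+$ and the $k$ rows of $h$ with sign $-$. We first perturb the $2k$ coupling matrices by at most $\eta$ to make their entries distinct, which costs $O(\eta)$ throughout.

We will choose $\varphi$ to be a polynomial of constant degree with bounded coefficients. Then $G$ is such a polynomial in $(h,h')$, and we let $D$ bound its degree. By calibration, both $\mathbb E[GP_{a'}(h')]$ and $\mathbb E[GP_a(h)]$ equal $\mathbb E[G]v+O(\eta)$. Subtracting and using (3), it suffices to choose $\varphi$ so that each weighted bracket in (3) has expectation at least $-C\eta$.

*Quadrature nodes.* We use the eigenvalue description of Gauss nodes (Golub and Welsch, 1969). Let $\psi(h')$ list all monomials in the $h'^{\,b}_j$ and $\varphi(h'^{\,b}_j(x))$ up to a large constant degree, which depends only on the degrees in (3). For each $b$ and $j$, put
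$$\Sigma=\mathbb E\,\psi\psi^\top+\eta I,\qquad X=\mathbb E\,h'^{\,b}_j\psi\psi^\top .$$
The spectrum $\Lambda$ of $\Sigma^{-1/2}X\Sigma^{-1/2}$ lies in $[-\lambda,\lambda]$. For $f=\alpha^\top\psi$ and a real $y$, with $\alpha$ and $y$ bounded,
$$\mathrm{dist}(y,\Lambda)\,\|f\|_{L^2}\le\big\|\Sigma^{-1/2}(y\Sigma-X)\alpha\big\|\le\big\|(y-h'^{\,b}_j)f\big\|_{L^2}+C\sqrt\eta. \tag{5}$$
The second step is Bessel's inequality. Define the corresponding spectra for $\rho$ as well. The total number of eigenvalues is a constant that does not depend on $\varphi$.

*Choice of $\varphi$.* Take a tuple of that many points in $[-\lambda,\lambda]$. Let the *nodes* be these points plus all signed sums of three numbers of the form $\sum_lJ^b_{jl}x_l$. Let $\varphi$ be the Hermite interpolant of $\exp$ with each node repeated $n_1$ times.

If there are $n$ interpolation conditions in total, the error at $y$ is at most $C\prod|y-\text{node}|/n!$. Fix a constant $\epsilon_0>0$ and put $n_2=2mk2^s$. For a large enough constant $n_1$, the interpolant is admissible and
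$$|\varphi(y)-e^y|\le\epsilon_0\,\mathrm{dist}(y,\text{nodes})^{n_2}\qquad\text{on }[-\lambda-1,\lambda+1].$$
The interpolant depends continuously on the tuple, and the sorted spectra depend continuously on the interpolant. By Brouwer's theorem, we may choose the tuple to coincide with the spectra that it generates.

*The brackets.* Fix $(a,h)$ and let $d_j=\max_x\mathrm{dist}(h_j^a(x),\text{nodes})$, so that $e_{a,j}\le\epsilon_0d_j^{n_2}$. Each factor of $\delta_{a,j}$ has the form $y-h'^{\,b}_j$ with $\mathrm{dist}(y,\Lambda)\ge d_j$. Apply (5) to each square in $W_{a,U}$, one factor at a time. This gives
$$\mathbb E_{h'}\big[W_{a,U}(\delta_a^U)^{2m}\big]\ge c\,(d^U)^{n_2}\,\mathbb E_{h'}W_{a,U}-C\eta .$$
The constants here and in (3) do not depend on $\epsilon_0$. Since $U\neq\emptyset$, a small $\epsilon_0$ makes the expected weighted bracket at least $-C\eta$. The same argument applies with the two samples exchanged. ∎

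### A.5 Proof of Proposition 1

We first show how a polynomial identity reveals a linear form. Let $\Phi$ be an unknown matrix with a constant number $d$ of rows, at most $p$ columns, and $\|\Phi\|_1\le C$. For a polynomial $P(z,y)$ with $z$ binary and $y\in\mathbb R^d$, put
$$\mathrm{size}(P)=\max_{z,\ \|y\|\le1}|P(z,y)|,\qquad\mathrm{res}(P)=\max_z|P(z,\Phi z)| .$$

**Lemma 5.** *Suppose $P$ has constant degree, $\mathrm{size}(P)>0$, and $\mathrm{res}(P)\le\eta\,\mathrm{size}(P)$ with $\eta\le p^{-C}$. Given $P$, one can compute in time $\eta^{-C}$ a list that contains a pair $(\omega,\phi)$ with $\|\omega\|_2=1$ and $\|\phi-\omega^\top\Phi\|_1\le\eta^c$.*

*Proof.* Make $P$ multilinear in $z$ and scale its largest coefficient to $1$, so that $\mathrm{res}(P)\le p^C\eta$. Let $P^{(n)}$ be its homogeneous part of degree $n$. With $\Phi_l$ the $l$-th column, put $\mathcal D_l=\partial_{z_l}+\Phi_l\cdot\nabla_y$. For a set $U$ and a multi-index $\alpha$ with $|U|+|\alpha|=n$, define the number
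$$\gamma(U,\alpha)=\mathcal D^U\partial_y^\alpha P^{(n)} .$$
Let $\gamma_{n,i}$ be the largest magnitude of these numbers with $|\alpha|=i$. Order the $\gamma_{n,i}$ by decreasing $n$, and then by increasing $i$.

Since $\partial_{z_l}=\mathcal D_l-\Phi_l\cdot\nabla_y$, the coefficients of $P^{(n)}$ are at most $C\max_i\gamma_{n,i}$. So some term of the sequence is at least $c$. The sequence has constant length, and hence some $\gamma_{n,i}$ is at least $\eta^{-c}$ times the maximum of $\eta$ and all earlier terms.

This term has $i\ge1$. Indeed, $\gamma(U,0)$ equals the coefficient of $z^U$ in the multilinear form of $P(z,\Phi z)$, up to contributions from parts of higher degree. So $\gamma_{n,0}$ is at most $p^C$ times that maximum.

Choose $U$ and $\alpha$ with $|\alpha|=i-1$ so that the vector $\omega_0=\nabla_y\mathcal D^U\partial_y^\alpha P^{(n)}$ has norm at least $\gamma_{n,i}\ge\eta$. For $l\notin U$,
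$$\omega_0^\top\Phi_l+\partial_{z_l}\mathcal D^U\partial_y^\alpha P^{(n)}=\gamma(U\cup\{l\},\alpha),$$
and the right side is at most $\eta^c\|\omega_0\|$ in magnitude. Both $\omega_0$ and the second term on the left are determined by $P$ and the columns of $\Phi$ in $U$. Guess $U$, $\alpha$, and these columns to accuracy $\eta^2$. Normalizing $\omega_0$ gives the required pair. ∎

*Proof of Proposition 1.* Call an $s$-set $S$ *weak* if $|\theta^b_{jl}|\le\kappa/2$ for all $b$ and all distinct $j,l\in S$. Fix a weak set $S$ and a component $a$ with $\pi_a\ge1/Q$. We show how to list the row $\theta^a_j$ for at least one $j\in S$.

This suffices, because we can run the procedure on every $s$-set. The pairs that violate weakness form a graph of degree at most $2k\lambda/\kappa$. The unlisted rows contain no weak set, so there are at most $s(2k\lambda/\kappa+1)$ of them.

Guess all parameters inside $S$ to accuracy $\eta_0=Q^{-L}$, for a large constant $L$. Use the guessed couplings as $J$. Given $z=x_{-S}$, the fields of all components on $S$ form a vector $h(z)=h_0+\Theta z\in\mathbb R^{ks}$, where $h_0$ has been guessed.

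We maintain a known matrix $\Psi$ and a known matrix $V$ with $d$ orthonormal columns such that
$$\|\Theta-\Psi-V\Phi\|_1\le\eta,\qquad \Phi=V^\top\Theta .$$
Initially $\Psi=0$, $V=I$ and $\eta=\eta_0$. Let $V^b_j$ denote the rows of $V$, and put $h(z,y)=h_0+\Psi z+Vy$, using the guessed $h_0$. Thus $h(z)=h(z,\Phi z)+O(\eta)$.

At every stage we list the rows of $\Psi$, completed by the guessed entries. If $\|V_j^a\|\le\eta^{c_0}$ for some $j$, where $c_0$ is a small constant, then row $\theta_j^a$ has been listed to accuracy $C\eta^{c_0}$. Otherwise we construct a polynomial to which Lemma 5 applies. Adding $V\omega\phi$ to $\Psi$ and restricting $V$ to $\omega^\perp$ then lowers $d$ by one and replaces $\eta$ by $\eta^c$. There are at most $ks$ such rounds, so a large enough $L$ proves the proposition. It remains to construct the polynomial.

*Step 1: multicalibration.* We build a predictor $v(z)\in[0,1]^{2^s}$ of the indicator vector $\mathbf e(x_S)$. Its *cells* are the level sets of $(v(z),h(z,0))$ rounded to a grid of spacing $\eta$. There are at most $Z=\eta^{-C}$ cells.

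Start from $v=0$. Suppose that for some cell and some $|U|\le D$, a coordinate of $\mathbb E[\mathbf 1_{\rm cell}\,z^U(\mathbf e-v)]$ is estimated to exceed $\eta/Z$ in magnitude. Add $\pm(\eta/Z)\mathbf 1_{\rm cell}z^U$ to that coordinate of $v$, clip to $[0,1]$, and repeat. Each update lowers $\mathbb E\|\mathbf e-v\|^2$ by $c(\eta/Z)^2$, so the procedure stops in polynomial time.

In a cell with rounded values $(\bar v,\bar h)$, let $\rho$ be the conditional law of the true component and $h(z)$. By bounded width, a monomial of degree at most $D$ in $h(z)$ has coefficients of total magnitude at most $C$ as a polynomial in $z$. Markov's inequality then shows that $\rho$ is $(\bar v,C\sqrt\eta)$-calibrated, except in cells of total probability $C\sqrt\eta$. Call the non-exceptional cells *good*.

*Step 2: a relation in each cell.* For a pair $(a',h')$, the polynomial $y\mapsto\delta(a',h';\bar h+Vy)$ is a product of affine factors. Let its *score* be the product of the squared coefficient norms of these factors. Up to constants, this is the squared coefficient norm of the polynomial.

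Search over all $(\bar v,C\sqrt\eta)$-calibrated local models with at most $C$ atoms, whose locations and masses lie on a grid of spacing $\eta$. Among all their atoms, choose one that maximizes mass times score. For $z$ in the cell, put
$$R_z(y)=\text{mass}\cdot\delta(a',h';\bar h+Vy),$$
with $R_z=0$ if no such model exists.

In a good cell, Lemma 4 applies to $\rho$ and the chosen model. Since $R_z$ is bounded,
$$\mathbb E\,R_z(\Phi z)^2\le\zeta:=\eta^c. \tag{6}$$
By Carathéodory's theorem, some local model with $C$ atoms has the same calibration moments and mean score as $\rho$. Its rounding is included in the search. So in a good cell,
$$\mathbb E_\rho[\text{score}]\le C\|R_z\|+C\eta. \tag{7}$$

*Step 3: a polynomial in $z$.* The coefficients of $R_z$ are not polynomial in $z$, so we eliminate them. Let $\psi(y)\in\mathbb R^n$ list the monomials of degree at most $sk2^s$, and view $R_z$ as a vector in $\mathbb R^n$. Write $\psi(\Phi z)=L(z)\phi^*$. Here $\phi^*$ lists the monomials of these degrees in the entries of $\Phi$, and $L(z)$ is a known polynomial matrix.

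Let $X=\mathbb E[L^\top R_zR_z^\top L]$, and let $\widehat X$ be a symmetric estimate with $\|\widehat X-X\|\le\zeta/2$. Put
$$\Sigma=\zeta(\widehat X+\zeta I)^{-1},\qquad Y(z)=L(z)\Sigma L(z)^\top .$$
Then $\Sigma\preceq2I$ and $\mathrm{tr}(X\Sigma)\le p^C\zeta$. Also $\phi^{*\top}\Sigma^{-1}\phi^*\le p^C$, by (6). Consequently,
$$\psi(\Phi z)\psi(\Phi z)^\top\preceq p^C\,Y(z)\ \text{ for all }z,\qquad\mathbb E\big[\|R_z\|^2\det Y(z)\big]\le p^C\zeta. \tag{8}$$

Let $\Omega(z,y)$ be the score of $(a,h(z,y))$, computed with $h(z,0)$ in place of $\bar h$. This is a known nonnegative polynomial. Its top-degree part in $y$ is a product of powers of the forms $V_j^ay$. So for every $z$,
$$\max_{\|y\|\le1}\Omega(z,y)\ge\eta^{Cc_0}.$$
Use (8) on the cells with $\|R_z\|\ge\zeta^{1/3}$, and (7) on the other good cells. Since $\pi_a\ge1/Q$,
$$\mathbb E_{\mu_a}\big[\det Y(z)\,\Omega(z,\Phi z)\big]\le Q^C\zeta^{1/3}.$$
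By Lemma 1, the polynomial $P_n=\det Y(z)\,\Omega(z,y)$ has $\mathrm{res}(P_n)\le Q^C\zeta^{1/3}$.

Its size may also be small, so we consider lower ranks too. Let $\mathrm{el}_i$ denote the $i$-th elementary symmetric function of the eigenvalues, and let $E_i=\max_z\mathrm{el}_i(Y(z))$. Then $E_0=1$ and $\mathrm{size}(P_n)\ge\eta^{Cc_0}E_n$. For $0\le i<n$, put
$$P_i(z,y)=\mathrm{el}_{i+1}\big(Y(z)+\psi(y)\psi(y)^\top\big).$$
By (8), $\mathrm{res}(P_i)\le p^CE_{i+1}$.

We also have $\mathrm{size}(P_i)\ge cE_i$. To see this, take a unit vector orthogonal to the top $i$ eigenvectors of $Y(z)$. Some $\psi(y)$ with $\|y\|\le1$ has inner product at least $c$ with it in magnitude. Now compress the matrix to the span of these $i+1$ vectors and take its determinant.

If some $E_{i+1}=0$, the first such $i$ gives a polynomial with positive size and zero residual. Otherwise the ratios telescope:
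$$\prod_{i=0}^n\frac{\mathrm{res}(P_i)}{\mathrm{size}(P_i)}\le Q^C\zeta^{1/3}\eta^{-Cc_0}.$$
For small $c_0$ and large $L$, one of the ratios is at most $\eta^c$. Guess which one and apply Lemma 5. ∎

### A.6 A Substitute for the Component Label

**Lemma 6.** *Let $\mu_1,\dots,\mu_K$, with $K\le2k$, have width at most $\lambda$. Let $E$ be a constant-size set of nodes, and let $\gamma\in(0,1)$. The cube can be partitioned into subcubes $\tau$, each fixing at most $C$ coordinates including $E$, with the following property. For each $\tau$, there are a set $S$ of at most $C$ free nodes and a partition of the models into groups such that:*

1. *Within a group, the local fields at free nodes differ by at most $C\gamma$ on $\tau$.*
2. *For every group $\mathcal G$, every $z=x_{-S}$ consistent with $\tau$, every $x^\circ\in\{0,1\}^S$ and every $\alpha\in\mathbb R^K$,*
$$\Big|\sum_{b\in\mathcal G}\alpha_b\,\mu_b(x^\circ\mid z)\Big|\le\gamma\|\alpha\|_1+(p/\gamma)^C\Big\|\sum_{b\le K}\alpha_b\,\mu_b(\cdot\mid z)\Big\|_1. \tag{9}$$

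*Proof.* Let $N=N(K,1)$ and $R=N(K^2+1)$. On a subcube, call two models *close* if their local fields at free nodes always differ by at most $2\gamma$. Call them *separated* if one of the following holds:

- their couplings differ by at least $\gamma/p$ on $R$ disjoint free pairs;
- their local fields always differ by at least $\gamma$ at $R$ free nodes.

Split first on $E$. Suppose two models are neither close nor separated on a current subcube. If their couplings differ by at least $\gamma/p$ on some free pair, split on a maximal matching of such pairs. Otherwise each difference of local fields oscillates by at most $\gamma$. In that case, split on the fewer than $R$ nodes where its magnitude always is at least $\gamma$, after which the models are close.

Each pair of models causes at most two splits along any path, so the depth is constant. On a final subcube, let the groups be the connected components of closeness. This gives property 1. Models in different groups are separated, and we let $S$ contain the witnessing nodes and pairs.

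We next prove an exact form of (9). After flipping coordinates, we may take $x^\circ=0$. Suppose Ising laws $P_b$ on $\{0,1\}^S$ satisfy $\sum_b\alpha_bP_b=0$. Suppose also that each member of $\mathcal G$ differs from each non-member in $R$ disjoint couplings or in $R$ fields. We claim that $\sum_{b\in\mathcal G}\alpha_bP_b(0)=0$.

While two laws have unequal couplings but do not differ on $N$ disjoint pairs, set to zero the nodes of a maximal matching of their differing pairs. This removes at most $NK^2$ nodes. Now sort the laws into classes with equal couplings. By case 2 of Lemma 2, the part of the relation within each class vanishes.

Within a class, members and non-members of $\mathcal G$ still differ in $N$ fields. Divide by the common coupling factor and apply case 1 of Lemma 2, with $t=1$ and $w=0$. The part belonging to $\mathcal G$ vanishes, which proves the claim.

Finally, we use the Łojasiewicz inequality (Bochnak et al., 1998, Corollary 2.6.7). It states that if $F_1,F_2$ are continuous semialgebraic functions on a compact semialgebraic set, and $F_1=0$ implies $F_2=0$, then $|F_2|^n\le C|F_1|$ for some $n$ and $C$.

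Take as variables the exponentiated parameters on $S$ and a vector $\alpha$ with $\|\alpha\|_1=1$. Let $\mathrm{sep}$ be the largest margin, in these variables, with which the differences in the claim hold. Apply the inequality to
$$F_1=\Big\|\sum\nolimits_b\alpha_bP_b\Big\|_1,\qquad F_2=\mathrm{sep}\cdot\sum\nolimits_{b\in\mathcal G}\alpha_bP_b(0).$$
Our conditional laws have $\mathr{sep}\ge c\gamma/p$. So if the left side of (9) exceeds $\gamma$, then $F_1\ge(\gamma/p)^C$. That left side is at most $1$, and (9) follows by homogeneity. ∎

### A.7 Proof of Proposition 2

Take $\gamma=Q^{-L}$ for a large constant $L$, and let $\Lambda=(p/\gamma)^C$ be the factor in (9). Run Proposition 1 with $Q'=\Lambda/\gamma$. Call a component *visible* if its weight is at least $1/Q'$. Let $E$ contain the indices of the unlisted rows of all visible components, and apply Lemma 6 to these components.

Fix $a$ with $\pi_a\ge1/Q$ and a base point $x^\circ\in\{0,1\}^p$. Let $\tau$ be the subcube containing $x^\circ$, let $S$ be its block, and let $\mathcal G$ be the group of $a$. Let $T=T(x^\circ)$ consist of $S$ and the coordinates fixed by $\tau$. Guess these objects. Also guess from the list the rows indexed by $S$ of all visible components, which is possible because $S\cap E=\emptyset$.

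By (9) and linear programming duality, for every $z$ there is a vector $W_z$ with $\|W_z\|_\infty\le\Lambda$ and
$$\big|\langle W_z,\mu_b(\cdot\mid z)\rangle-\mathbf 1\{b\in\mathcal G\}\,\mu_b(x_S^\circ\mid z)\big|\le\gamma$$
for all visible $b$. The guessed rows determine these conditional laws to within $C/Q'$. So a linear program of constant size finds such a $W_z$, with $C\gamma$ in place of $\gamma$.

The other components contribute at most $k\Lambda/Q'$ to the expectation below. Hence, for any $g$ with $|g|\le1$,
$$\mathbb E_\mu\big[\mathbf 1_\tau\,W_z(x_S)\,g(z)\big]=\int g\,d\rho+O(\gamma),\qquad\rho=\mathbf 1\{x_T=x_T^\circ\}\sum_{b\in\mathcal G}\pi_b\mu_b. \tag{10}$$

For $l\notin T$, consider the logistic regression under $\rho$ of $x_l$ on the other coordinates outside $T$, with an intercept, over the $\ell_1$ ball of radius $\lambda$. Its loss is convex, and (10) gives its gradient with coordinatewise error $C\gamma$. Projected gradient descent therefore finds, in polynomial time, an affine function $\widehat h_l$ whose loss is within $C\gamma$ of the minimum.

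By property 1, the gradient at the true local field $h_l^a$ is $O(\gamma)$ in each coordinate. The logistic loss is strongly convex on bounded intervals, so
$$\int(\widehat h_l-h_l^a)^2d\rho\le C\gamma .$$
The measure $\rho$ dominates $(c/Q)\,\mu_a(\cdot\mid x_T=x_T^\circ)$. By Lemma 1, we obtain $h_l^a$ on $\{x_T=x_T^\circ\}$ with uniform error $p^C\sqrt{Q\gamma}$.

Run this procedure for $x^\circ=0$, and for each unit vector $x^\circ=\mathbf e_j$ with $j\in T(0)$. Let $T^*$ be the union of the resulting sets $T(x^\circ)$, which has constant size. For $l\notin T^*$, the first run gives $\theta^a_{lj}$ for $j\notin T(0)$. The other runs give $\theta^a_{lj}=h_l^a(\mathbf e_j)-h_l^a(0)$ for $j\in T(0)$.

By symmetry of $\theta^a$, only the entries in $T^*\times T^*$ remain, and we guess them on a grid. Symmetrize the estimate, and rescale it if its width exceeds $\lambda$. For large $L$, the total error is at most $1/Q$. Only constantly many guesses were made, so the list has size $Q^C$. ∎

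### A.8 Proof of Theorem 2

We may assume that all $v_b>0$. Let $u=\mu/\nu$ and
$$\eta^2=\mathcal R(\nu)-\mathcal R(\mu)=\sum\nolimits_j\mathbb E_\mu(f_j^\nu-f_j^\mu)^2 .$$
Write $x^F$ for $x$ with the coordinates in $F$ flipped. The node regressions are bounded away from $0$ and $1$, so $|u(x^{\{j\}})/u(x)-1|\le C|f_j^\nu-f_j^\mu|$. Flipping one coordinate at a time gives, for every $F$ of constant size,
$$\mathbb E_\nu\big|u(x^F)-u(x)\big|\le C\eta. \tag{11}$$

Apply Lemma 6 to all components of $\mu$ and $\nu$, with $E=\emptyset$ and $\gamma\le1/p$. Fix a subcube $\tau$ and a group $\mathcal G$ that contains a component of $\nu$. Let $\mu^{\mathcal G}$ and $\nu^{\mathcal G}$ be the unnormalized parts of the two mixtures in this group.

Use (9) with $x^\circ=0$ and the coefficients $\pi_a\mu_a(z)$ and $-u(z,0)v_b\nu_b(z)$, and sum over $z$. The norms $\|\alpha\|_1$ sum to at most $C$, because $u(z,0)\nu(z)\le C\mu(z)$. The last norms in (9) sum to at most $C\eta$, by (11). Thus
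$$\sum\nolimits_z\big|\mu^{\mathcal G}(z,0)-u(z,0)\,\nu^{\mathcal G}(z,0)\big|\le C\Delta,\qquad\Delta=p\gamma+(p/\gamma)^C\eta .$$

By property 1, $\mu^{\mathcal G}$ equals a constant multiple of $\nu^{\mathcal G}$ on $\tau$, up to a factor $e^{\pm Cp\gamma}$. Together with (11), this shows that for each $b$ there is a function $\bar u_b$, constant on every subcube, with
$$v_b\,\mathbb E_{\nu_b}|u-\bar u_b|\le C\Delta .$$

The function $\bar u_b$ depends on a constant-size set $T$ of coordinates. By (11), $v_b\mathbb E_{\nu_b}|\bar u_b(x^F)-\bar u_b(x)|\le C\Delta$ for all $F\subseteq T$. Every configuration of $T$ has $\nu_b$-probability at least $c$. So $v_b\bar u_b$ oscillates by at most $C\Delta$.

Since $\widehat v_b=v_b\mathbb E_{\nu_b}u$, we conclude that $\mathbb E_{\nu_b}|v_bu-\widehat v_b|\le C\Delta$. The identity $\mu=\sum_bv_bu\,\nu_b$ now gives
$$\Big\|\mu-\sum\nolimits_b\widehat v_b\nu_b\Big\|_1\le C\Delta .$$
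Choose $\gamma=\eta^c$, or let $\gamma\to0$ if $\eta=0$. If $\eta^c>1/p$, the asserted bound is trivial. ∎

### A.9 Proofs of Theorem 1 and Corollary 1

We use one elementary bound. For positive distributions $\mu$ and $\nu$,
$$\mu(x_{-j})\,(f_j^\mu-f_j^\nu)=(\mu-\nu)(x_{-j},1)-f_j^\nu\,(\mu-\nu)(x_{-j}),$$
and therefore
$$\mathbb E_\mu|f^\mu_j-f^\nu_j|\le2\|\mu-\nu\|_1. \tag{12}$$

*Proof of Theorem 1.* Apply Proposition 2 with $Q=(p/\varepsilon)^L$. Form all distributions
$$\nu\propto\sum\nolimits_b\exp\big(H_{\widehat\theta^b}+t_b\big)$$
with at most $k$ listed matrices, where the offsets satisfy $|t_b|\le Cp+\log Q$ and lie on a grid of spacing $1/Q$. There are $Q^C$ such candidates.

In one of them, the terms approximate the measures $\pi_a\mu_a$ with $\pi_a\ge1/Q$ to within a factor $e^{2/Q}$. This candidate has $\|\nu-\mu\|_1\le C/Q$. By (12), its excess risk is at most $Cp/Q$.

Estimate all risks to within $1/Q$ and select a minimizer, whose excess risk is again at most $Cp/Q$. Its posterior probabilities $v_b\nu_b/\nu$ are ratios of known exponentials, so we can estimate each $\widehat v_b$ to within $\varepsilon/(2k)$ by averaging them over a common sample. For large $L$, Theorem 2 gives $\|\widehat\mu-\mu\|_1\le\varepsilon$. ∎

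*Proof of Corollary 1.* Run Theorem 1 with accuracy $\eta$, and write the output as $\sum_bv_b\nu_b$. Apply Lemma 6 to all true and estimated components, with $E=\emptyset$ and $\gamma=(\varepsilon/p)^L$. Take $\eta=\gamma(\gamma/p)^C$.

Use (9) with the coefficients $\pi_a\mu_a(z)$ and $-v_b\nu_b(z)$, and sum over $z$ and $x^\circ$. This shows that the true and estimated masses of any group on any subcube differ by at most $C\gamma$. Since $\pi_a\mu_a(\tau)\ge c\varepsilon$, the group of every true component contains an estimated one.

Models in the same group have couplings within $C\gamma$ on all free pairs. Let $R_0$ exceed twice the largest number of coordinates fixed by a subcube. Then no estimated component can share groups with two different true components, even on different subcubes. There are at most $k$ estimated components, so after relabeling the groups are $\{\mu_a,\nu_a\}$ on every subcube.

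Property 1 now gives $\|\pi_a\mu_a-v_a\nu_a\|_1\le Cp\gamma$. Hence $|\pi_a-v_a|\le Cp\gamma$ and $\|\mu_a-\nu_a\|_1\le Cp\gamma/\varepsilon$. By (12), the local fields of $\mu_a$ and $\nu_a$ are within $Cp\gamma/\varepsilon$ in $L^1(\mu_a)$. Lemma 1 bounds the parameter errors by $p^C\gamma/\varepsilon$, which is at most $\varepsilon$ for large $L$. ∎
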